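# Two Neurons, Full Leakage: Revisiting the Privacy of KKT Points on Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Refael, Smorodinsky, Lindenbaum and Safran showed that when the training data does not span the input space, the KKT equations of a two-layer ReLU network have solutions arbitrarily far from it. They also argued that longer training makes reconstruction harder. We study how far this non-uniqueness can be turned into privacy when the features are integers, as pixel values are. Take any $n$ such points in dimension $d$ and randomize a vanishing fraction of their entries. If $d$ is large enough, then for all labels and widths, every KKT point determines exactly each training point with a positive multiplier. The attack is inefficient, but it is not told the size, range or distribution of the data. For orthogonally separable data, polynomial dimension suffices, and one neuron reveals all the margin points of its class. This persists at every approximate KKT point of accuracy $d^{-12n}$. The order of the exponent is optimal: on an explicit mixture, accuracy $d^{-o(n)}$ is compatible with leaking only $o(n)$ points to any attacker. Our main tool shows that the dual coefficients of a max-margin solution satisfy no short integer relation.

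## 1 Introduction

Gradient flow drives homogeneous classifiers toward KKT points of a margin maximization problem [3, 4]. Haim et al. [2] turned this fact into a privacy attack by solving the stationarity equation for the training data. Refael et al. [1] exposed a weakness of that attack: candidate points can be merged and split without violating the equation. When the data does not span $\mathbb R^d$, this produces solutions on the margin that are arbitrarily far from the true set [1, Theorem 4]. They concluded that well-trained networks resist reconstruction without a prior, and proposed a secret shift of the data as a defense. They left open whether reconstruction can be provably precluded.

Their construction moves points continuously, whereas digital data lies on a grid. This suggests the following question:

> *Does the ambiguity of the KKT equations still protect the training set when its features are integers, and up to what accuracy of convergence?*

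We show that at exact KKT points in high dimension it gives no protection. For orthogonally separable data we also find the accuracy at which protection becomes impossible. A neuron is a combination $\sum_i\alpha_i\mathbf x_i$ of training points. If the $\alpha_i$ satisfy no short integer relation, then the short integer relations among the neuron's weights are exactly those shared by the points, and these relations determine the points. The difficulty is that the $\alpha_i$ are not free random numbers. They are functions of the data, and in the simplest case they are rationals with only $O(n\log d)$ bits.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

**Our contribution.**

- In Subsection 3.1, we recover every training point with a positive multiplier from every KKT point of a two-layer ReLU network, for arbitrary labels and width, when $n\le(\log d)^{1/6}$ (Theorem 4). For orthogonally separable data, and for linear classifiers with arbitrary labels, we allow $n=d^{\Omega(1)}$ (Theorem 5). Thus $2(d+2)$ parameters can determine all $nd$ features. The secret shift, as implemented in [1], does not stop the attack.
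- In Subsection 3.2, we extend the orthogonally separable case to all KKT points of accuracy $\varepsilon\le d^{-12n}$ (Theorem 7). On an explicit mixture, we give a training rule of accuracy $\varepsilon$ that leaks $O(\log(d/\varepsilon)/\log(q+1))$ points to any attacker, where $q$ bounds the features (Theorem 8). For $q=d^{\Theta(1)}$, the threshold for full leakage is therefore $\log(1/\varepsilon)=\Theta(n\log d)$.

### Additional related work

**Provable reconstruction.** For KKT points of ReLU networks, Smorodinsky et al. [5] obtain a partial reconstruction guarantee in dimension one. The high-dimensional guarantees we know of rely on wide networks. They cover kernel and random feature models [8, 9, 10], polynomial activations of degree at least three with $\Omega(d^2)$ neurons [6], and analytic activations with anchored weight decay and more than $nd$ neurons [7]. The last two papers also prove non-uniqueness over the reals, for linear activations and for networks with few distinct neurons respectively. Theorem 5 gives exact recovery for linear and two-neuron models.

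**Integer relations.** Our attack is an exhaustive-search version of the orthogonal lattice attack of Nguyen and Stern [11] on the hidden subset sum problem; see also [12]. In that problem the hidden coefficients are drawn independently of the hidden vectors. Li et al. [13] apply it to gradient inversion, with activation patterns as the hidden vectors. Gamarnik and Zadik [14] exploit discreteness in linear regression with a known design. What is new here is the arithmetic of max-margin coefficients (Lemmas 2 and 3) and the resulting threshold.

**Random integer matrices.** Lemma 3 resembles a singularity estimate. For $m\times m$ matrices, the known bounds include $K^{-cm}$ for independent entries uniform on $\{-K,\dots,K\}$ [16] and $e^{-cm}$ for symmetric sign matrices [17]. We need a bound of the first kind for Gram matrices. We use a first moment modulo a prime, as in Ferber [18], but with an exponentially large prime, and we count rational subspaces in the spirit of Schmidt [19]. One step of Lemma 1 is a simple variant of a theorem of Odlyzko [15].

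## 2 Preliminaries, background and notation

**Notation and terminology.** The training set is $\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$. Put $\tilde{\mathbf x}_i=(\mathbf x_i,1)$. The matrices $X$ and $\tilde X$ have rows $\mathbf x_i$ and $\tilde{\mathbf x}_i$, and a subscript $T\subseteq[n]$ selects rows. Let $G=\tilde X\tilde X^\top$ and $G_T=\tilde X_T\tilde X_T^\top$. The network is
$$\Phi(\theta;\mathbf x)=\sum_{j=1}^k v_j[\langle\mathbf w_j,\mathbf x\rangle+b_j]_+,$$
and $\tilde W$ has rows $\tilde{\mathbf w}_j=(\mathbf w_j,b_j)$. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Preliminaries.** The following is the $(\varepsilon,\delta)$-KKT condition of [1], with $\delta=\varepsilon$ and the margin normalized to one.

**Definition 1.** We call $\theta$ an *$\varepsilon$-accurate KKT point* if there are $\lambda_i\ge0$ and subgradients $\sigma_{ij}\in[0,1]$ of $[\cdot]_+$ at $\langle\tilde{\mathbf w}_j,\tilde{\mathbf x}_i\rangle$ such that
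$$\tilde{\mathbf w}_j=v_j\sum_i\lambda_iy_i\sigma_{ij}\tilde{\mathbf x}_i+\mathbf r_j,\qquad v_j=\sum_i\lambda_iy_i\sigma_{ij}\langle\tilde{\mathbf w}_j,\tilde{\mathbf x}_i\rangle+r'_j,\tag{1}$$
where $\sum_j(\|\mathbf r_j\|^2+|r'_j|^2)\le\varepsilon^2$, and for every $i$,
$$y_i\Phi(\theta;\mathbf x_i)\ge1,\qquad\lambda_i\big(y_i\Phi(\theta;\mathbf x_i)-1\big)\le\varepsilon.\tag{2}$$
A *KKT point* is the case $\varepsilon=0$.

**Definition 2.** The data is *noisy and quantized*, with an integer parameter $q\ge1$ and a parameter $\kappa>0$, if the entries of $X$ are independent, lie in $\{-q,\dots,q\}$, and take each of these values with probability at least $\kappa$.

The entries need not be identically distributed. For instance, start from any dataset in this range and resample each entry uniformly with probability $(2q+1)\kappa$.

Throughout, the data is noisy and quantized with
$$2\le n\le d^{1/1000},\qquad\kappa\ge d^{-1/1000}.$$
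Hence $q\le d^{1/1000}$ and $\|\tilde{\mathbf x}_i\|\le d$. We assume that $d$ exceeds an absolute constant. "W.h.p." means with probability $1-o(1)$ as $d\to\infty$, uniformly over these distributions. The exponents are not optimized.

Labeled data is *orthogonally separable* [20] if both classes occur and $y_iy_l\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_l\rangle>0$ for all $i,l$. For a class $c\in\{\pm1\}$, let $\mathbf u_c$ be the shortest vector with $\langle\mathbf u_c,\tilde{\mathbf x}_i\rangle\ge1$ whenever $y_i=c$. Let $T_c$ index the tight constraints, which we call the *margin points* of the class. Optimality gives
$$\mathbf u_c=\sum_{i\in T_c}\alpha_i\tilde{\mathbf x}_i,\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=\|\mathbf u_c\|^2,\qquad 1/d\le\|\mathbf u_c\|\le1.\tag{3}$$
The last inequality holds because $(0,\dots,0,1)$ is feasible.

## 3 Implicit-bias-based reconstruction of quantized data

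**Framework.** The attacker receives the weights and, as in [1], the accuracy $\varepsilon$. Its only assumption about the data is that the features are integers. It does not know $n$, $q$, $\kappa$ or the distribution. The attack is scale invariant, so it does not need the margin value either.

**Definition 3.** Given a matrix or row vector $W$ with $D$ columns, the attack $\mathrm{Rec}_{L,\tau}(W)$ computes
$$\mathcal R=\{\mathbf z\in\mathbb Z^D:\|\mathbf z\|_1\le L,\ \|W\mathbf z\|\le\tau\|W\|_F\}$$
and returns the nonzero vectors of least $\ell_\infty$ norm in $\mathcal R^\perp\cap\mathbb Z^D$.

We say that it *recovers* $T$ if it returns exactly $\{\pm\tilde{\mathbf x}_i:i\in T\}$. The last coordinate then fixes each sign, and the classifier supplies each label.

### 3.1 Convergence to an exact KKT point

The proofs for this subsection are in Appendix A. The first lemma says that it suffices to find the short relations of the data.

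**Lemma 1 (Decoding).** W.h.p., $X$ has rank $n$ and the following holds for $Y\in\{X,\tilde X\}$, every nonempty $T\subseteq[n]$ and every $L\ge129n^5q^4$. If $\mathcal R$ consists of the integer vectors $\mathbf z$ with $\|\mathbf z\|_1\le L$ and $Y_T\mathbf z=0$, then the attack returns exactly the rows of $Y_T$ and their negatives.

The next two lemmas exclude any other short relation among the weights.

**Lemma 2 (General KKT points).** Let $n\le(\log d)^{1/6}$. W.h.p., the following holds for all labels, all KKT points of any width, and all $\mathbf a\in\mathbb Z^n$ with $\|\mathbf a\|_\infty\le\log^6d$. If $\sum_i\lambda_iy_i\sigma_{ij}a_i=0$ for every $j$ with $v_j\ne0$, then $a_i=0$ whenever $\lambda_i>0$.

**Lemma 3 (Inverse Gram matrices).** Fix $T\subseteq[n]$ of size $m\ge2$, a vector $\mathbf t\in\{\pm1\}^m$ and a nonzero $\mathbf a\in\mathbb Z^m$. Then
$$\Pr\big[G_T\text{ is invertible and }\mathbf a^\top G_T^{-1}\mathbf t=0\big]\le6d^{-m/32}.$$

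Lemma 2 applies to every KKT point, but its proof gains only a fixed power of $d$. Lemma 3 gains a power of $d$ per sample, which permits a union bound for polynomially large $n$.

**Theorem 4.** Let $n\le(\log d)^{1/6}$, $q\le\log d$ and $L=\log^5d$. W.h.p., for all labels and every KKT point of any width, $\mathrm{Rec}_{L,0}(\tilde W)$ recovers $\{i:\lambda_i>0\}$.

In words, every point that takes part in the stationarity equation is recovered without error. Since $n<d$, the same network has KKT sets arbitrarily far from the data by [1, Theorem 4]. That theorem therefore cannot be strengthened into a privacy guarantee for quantized data.

**Theorem 5.** Let $L=d^{1/100}$. W.h.p., the following hold for all labels.

1. If the data is orthogonally separable, then for every KKT point of any width and every nonzero neuron $j$, $\mathrm{Rec}_{L,0}(\tilde{\mathbf w}_j)$ recovers $T_{\operatorname{sign}(v_j)}$.
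2. If $\mathbf u$ is the shortest vector with $y_i\langle\mathbf u,\tilde{\mathbf x}_i\rangle\ge1$ for all $i$, then $\mathrm{Rec}_{L,0}(\mathbf u)$ recovers the set of tight constraints.

**Remark (The secret shift).** In [1, Appendix D], the shift is implemented after training by changing the first-layer biases. The proofs of Theorems 4 and 5 also apply with $Y=X$ when the biases are discarded. The attack then returns the original points $\pm\mathbf x_i$, whatever the shift was.

### 3.2 Approximate KKT points

The proofs for this subsection are in Appendix B. To obtain bounds independent of the width, the attacker forms
$$\hat{\mathbf u}_c=\sum_{j:\,cv_j>0}|v_j|\,\tilde{\mathbf w}_j,\qquad c\in\{\pm1\}.$$
The following is a quantitative form of a structure theorem of Phuong and Lampert [20] and Lyu et al. [21, Theorem H.2].

**Lemma 6 (Stability).** Let the data be orthogonally separable and let $\varepsilon\le d^{-4}/4$. Every $\varepsilon$-accurate KKT point satisfies $\|\hat{\mathbf u}_c-\mathbf u_c\|\le12\sqrt{d\varepsilon}$. If $\varepsilon=0$, then every nonzero neuron has $v_j\ne0$, and $\tilde{\mathbf w}_j$ is a positive multiple of $\mathbf u_{\operatorname{sign}(v_j)}$.

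**Theorem 7.** Let $L=d^{1/100}$, $\varepsilon\le d^{-12n}$ and $\tau=\varepsilon^{1/4}$. W.h.p., for every orthogonally separable labeling and every $\varepsilon$-accurate KKT point of any width, $\mathrm{Rec}_{L,\tau}(\hat{\mathbf u}_c)$ recovers $T_c$ for both classes $c$.

For the converse, fix labels in which both classes occur. Let the entries of the vectors $y_i\mathbf x_i$ be independent. Each takes the values $1,\dots,q$ with probability $2/(3q+1)$ apiece and the values $-q,\dots,0$ with probability $1/(3q+1)$ apiece. This *mixture* meets our standing assumption when $3q+1\le d^{1/1000}$.

**Theorem 8.** The mixture has the following properties.

1. W.h.p., it is orthogonally separable and all its points are margin points. Thus Theorem 7 recovers the entire training set.
2. For every $0<\varepsilon\le1$ and width $k\ge2$, some training rule w.h.p. returns an $\varepsilon$-accurate KKT point and has the following guarantee. Consider any attacker that knows the distribution, the labels and the rule, and maps the weights to a list of at most $e^{d/400}$ vectors. W.h.p., at most
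$$\frac{34\log(d/\varepsilon)}{\log(q+1)}$$
training points are on the list, and at most $1700\log(d/\varepsilon)$ are within distance $q\sqrt d/4$ of it.

Take $q=\lfloor d^{1/2000}\rfloor$ and $n\to\infty$. At accuracy $d^{-o(n)}$, a learner can prevent exact recovery of all but $o(n)$ points, even by an attacker with a full prior. At accuracy $d^{-12n}$, every admissible network reveals all $n$ points. In this sense, satisfying the implicit bias conditions more closely favors the attacker.

## 4 Summary and discussion

Merging and splitting describe the real solutions of the KKT equations. On quantized data, the weights also carry arithmetic information that singles out the true solution. Neither non-uniqueness nor a small parameter count is therefore enough for privacy. Limited precision, by contrast, gives a provable guarantee on our mixture.

These results concern identifiability. The attack uses exhaustive search, the required dimensions are very large, and the required accuracy is far beyond floating-point training. We claim no practical attack and report no experiments. We have not proved Theorem 4 for polynomially many samples or for deeper networks. For constant $q$, our two bounds on $\log(1/\varepsilon)$ differ by a factor of order $\log d$.

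## A Proofs for Subsection 3.1

### A.1 Proof of Lemma 1

*Step 1. W.h.p., for each $i$ there is $\mathbf z_i\in\mathbb Z^d$ with $X\mathbf z_i=\mathbf e_i$ and $\|\mathbf z_i\|_1\le128n^4q^3$.* This also gives rank $n$.

Put $s=8n^2q$, so that $2^s>(2sq+1)^{n-1}$, and take $\lfloor d/s\rfloor$ disjoint blocks of $s$ columns. Condition on all rows except row $i$. By pigeonhole on subset sums, each block supports a nonzero $\{0,\pm1\}$-vector orthogonal to the other rows. Choose one per block, and let $g_b$ be its inner product with $\mathbf x_i$.

The $g_b$ are independent and satisfy $|g_b|\le sq$. A given prime divides $g_b$ with probability at most $1-\kappa$, because changing a suitable entry from $0$ to $1$ changes $g_b$ by $\pm1$. A union bound over primes up to $sq$ shows that the $g_b$ have greatest common divisor $1$, except with probability $sq(1-\kappa)^{\lfloor d/s\rfloor}=o(1/n)$.

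Write $1$ as a sum of as few terms $\pm g_b$ as possible, allowing repetitions. Order the terms so that a positive term follows each nonpositive partial sum and a negative term follows each positive one. The partial sums lie in $(-sq,sq]$, and they are distinct by minimality. So there are at most $2sq$ terms. The corresponding sum of block vectors is $\mathbf z_i$, and $\|\mathbf z_i\|_1\le2s^2q=128n^4q^3$.

*Step 2. W.h.p., $\|\mathbf x_i\|_\infty=q$ for all $i$, and $\|X^\top\beta\|_\infty>q$ for all $\beta\in\mathbb Z^n$ with $\|\beta\|_1\ge2$ and $\|\beta\|_\infty\le d$.*

The first claim fails with probability at most $n(1-\kappa)^d$. For the second, fix $\beta$ and a column. Choose one index with $|\beta_i|\ge2$, or two indices with $\beta_i\ne0$, and condition on the other entries. With probability at least $\kappa^2$, the chosen entries contribute at least $2q$ in absolute value, with the same sign as the remaining sum. The failure probability is thus at most $(2d+1)^n(1-\kappa^2)^d=o(1)$.

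*Step 3.* If $Y=\tilde X$, append a zero to each $\mathbf z_i$. For each coordinate $h$, the vector $\mathbf e_h-\sum_{i\in T}Y_{ih}\mathbf z_i$ lies in $\ker Y_T$ and has $\ell_1$ norm at most $129n^5q^4$. It therefore belongs to $\mathcal R$. Hence any integer $\mathbf u\in\mathcal R^\perp$ equals $Y_T^\top\beta$, where $\beta_i=\langle\mathbf u,\mathbf z_i\rangle\in\mathbb Z$.

If $\|\mathbf u\|_\infty\le q$, then $\|\beta\|_\infty\le128n^4q^4\le d$, and Step 2 gives $\|\beta\|_1\le1$. Conversely, the rows of $Y_T$ lie in $\mathcal R^\perp$ and have $\ell_\infty$ norm $q$. ∎

### A.2 A Fourier estimate

Put $\eta=d^{-1/3}$ and $e_p(x)=\exp(2\pi\sqrt{-1}\,x/p)$.

**Lemma 9.** Let $\mathbf c_1,\dots,\mathbf c_d$ be the columns of $X_T$, let $p$ be a prime, and let $f$ be an integer quadratic form with Hessian $M$. If some $M_{il}/p$ is at distance at least $\eta$ from $\mathbb Z$, then
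$$\Big|\mathbb E\,e_p\Big(\sum_hf(\mathbf c_h)\Big)\Big|\le\exp(-d^{1/4}).$$

*Proof.* In one column $\mathbf c$, condition on all entries except $c_i,c_l$. Then $M_{il}$ is a second difference of $f$ on $(c_i,c_l)\in\{0,1\}^2$, or on $c_i\in\{-1,0,1\}$ if $i=l$. So at two of these configurations, the values of $f/p$ differ by at least $\eta/2$ modulo $1$. The corresponding values of $\chi=e_p(f(\mathbf c))$ differ by at least $2\eta$.

Each configuration has probability at least $\kappa^2$. With $\chi'$ a conditionally independent copy,
$$|\mathbb E\chi|^2=1-\tfrac12\mathbb E|\chi-\chi'|^2\le1-4\kappa^4\eta^2.$$
Averaging over the conditioning and multiplying over the columns gives the bound $\exp(-2\kappa^4d^{1/3})\le\exp(-d^{1/4})$. ∎

### A.3 Proofs of Lemma 2 and Theorem 4

We first express the KKT conditions in terms of $G$. Discard the neurons with $v_j=0$. Put $t_j=v_j^2$ and $s_j=\operatorname{sign}(v_j)$, and define $\boldsymbol\alpha_j\in\mathbb R^n$ by $\alpha_{ji}=s_j\lambda_iy_i\sigma_{ij}$. Then $\tilde{\mathbf w}_j=|v_j|\tilde X^\top\boldsymbol\alpha_j$, and (1) and (2) give
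$$\boldsymbol\alpha_j^\top G\boldsymbol\alpha_j=1,\qquad y_i\Phi_i\ge1,\qquad\lambda_i(y_i\Phi_i-1)=0,\qquad\Phi_i:=\sum_js_jt_j[(G\boldsymbol\alpha_j)_i]_+.\tag{4}$$
Here $t_j>0$, $\lambda_i\ge0$, and $\sigma_{ij}$ is a subgradient at $(G\boldsymbol\alpha_j)_i$. For any real positive definite $G$, call such a collection a *solution*. Since $\Phi_i\ne0$, some neuron is strictly active on point $i$, so
$$\lambda_i=\max_j|\alpha_{ji}|.\tag{5}$$

The $t_j$ enter only through $(\Phi_i)_i\in\mathbb R^n$. By Carathéodory's theorem for cones, we may retain at most $n$ neurons and adjust their $t_j$, leaving $\lambda$ and the retained $\boldsymbol\alpha_j$ unchanged.

The *type* of such a solution records its number of neurons, the labels, the $s_j$, the support of $\lambda$, and the sign in $\{-,0,+\}$ of each $(G\boldsymbol\alpha_j)_i$. There are $e^{O(n^2)}$ types.

**Lemma 10.** Fix a type, an index $i$ in its support of $\lambda$, and a vector $\mathbf a$ with $a_i\ne0$. Let $\mathcal B$ be the set of positive definite $G$ that admit a solution of this type with $\langle\boldsymbol\alpha_j,\mathbf a\rangle=0$ for all $j$. Then $\mathcal B$ has empty interior in the space of symmetric matrices.

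*Proof.* For such a solution, write $F=\sum_l\lambda_l$ and $N=\sum_jt_j\boldsymbol\alpha_j\boldsymbol\alpha_j^\top$. Note that $N\mathbf a=0$.

Consider two such solutions, one unprimed for $G$ and one primed for $G'$. Their types agree, so $[(G\boldsymbol\alpha_j)_l]_+=\sigma'_{lj}(G\boldsymbol\alpha_j)_l$, and $y_l\Phi_l=1$ whenever $\lambda'_l>0$. Therefore
$$\lambda'_l=\sum_jt_j\alpha'_{jl}(G\boldsymbol\alpha_j)_l,\qquad F'=\sum_jt_j(\boldsymbol\alpha'_j)^\top G\boldsymbol\alpha_j.\tag{6}$$
Taking the two solutions equal gives $\lambda_l=(NG)_{ll}$ and $F=\sum_jt_j$.

Let $E=\mathbf a\mathbf e_i^\top+\mathbf e_i\mathbf a^\top$, and suppose that $G'-G$ is a multiple of $E$. Then $\boldsymbol\alpha_j$ and $\boldsymbol\alpha'_j$ are unit vectors for both quadratic forms. Cauchy–Schwarz in (6) gives $F'\le F$, and symmetry gives equality. Hence $\boldsymbol\alpha'_j=\boldsymbol\alpha_j$ for all $j$, and $\lambda'=\lambda$ by (5). So $\lambda$ is constant in the direction $E$.

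Now suppose that $\mathcal B$ has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^2$ on a dense open subset [23]. So on some open ball we can choose a solution that is a $C^2$ function of $G$. Differentiating (6) with respect to $G'$ at $G'=G$, and also differentiating $\boldsymbol\alpha_j^\top G\boldsymbol\alpha_j=1$, gives
$$\mathrm dF=\sum_jt_j(\mathrm d\boldsymbol\alpha_j)^\top G\boldsymbol\alpha_j=-\tfrac12\operatorname{tr}(N\,\mathrm dG).$$
Thus $\nabla F=-N/2$, and $\partial_EF=-(N\mathbf a)_i=0$ throughout the ball. Symmetry of second derivatives gives $\partial_EN=0$. Consequently
$$0=\partial_E\lambda_i=\partial_E(NG)_{ii}=(NE)_{ii}=N_{ii}a_i.$$
But $a_i\ne0$, and $N_{ii}>0$ by (5). This is a contradiction. ∎

*Proof of Lemma 2.* By Lemma 1, $G$ is w.h.p. positive definite. On that event, a violation of the lemma places $G$ in one of the sets $\mathcal B$, for an integer $\mathbf a$ with $\|\mathbf a\|_\infty\le\log^6d$.

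Each $\mathcal B$ is a projection of a set defined by $O(n^2)$ integer polynomials of degree $O(n)$ in $O(n^2)$ variables. We use effective quantifier elimination [22]: a projection of a set defined by $S$ integer polynomials of degree at most $D\ge2$ in $K$ variables is defined by sign conditions on nonzero integer polynomials whose degrees sum to $(SD)^{O(K^2)}$. For $\mathcal B$ this sum is $e^{O(n^5)}$. At every point of $\mathcal B$ one of these polynomials vanishes, since otherwise the point would be interior.

Multiply these polynomials over all types, all $i$ and all $\mathbf a$. The result is a nonzero integer polynomial $P$ of degree $e^{O(n^5)}(3\log^6d)^n=d^{o(1)}$ that vanishes on every $\mathcal B$. We may assume that its coefficients have no common divisor.

Choose a prime $p\in[d^{1/3}/2,d^{1/3}]$ and put $K=n(n+1)/2$. Up to a constant factor of modulus one, each nontrivial additive character of $G\bmod p$ has the form in Lemma 9. Its Hessian is nonzero modulo $p$ because $p$ is odd, and $1/p\ge\eta$. By Fourier inversion, each value of $G\bmod p$ has probability at most $p^{-K}+\exp(-d^{1/4})\le2p^{-K}$. The Schwartz–Zippel lemma gives $\Pr[P(G)=0]\le2\deg(P)/p=o(1)$. ∎

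*Proof of Theorem 4.* The set $T=\{i:\lambda_i>0\}$ is nonempty because $\theta\ne0$. For an integer $\mathbf z$ with $\|\mathbf z\|_1\le L$, put $\mathbf a=\tilde X\mathbf z$. Then $\|\mathbf a\|_\infty\le\log^6d$ and $\langle\tilde{\mathbf w}_j,\mathbf z\rangle=v_j\sum_i\lambda_iy_i\sigma_{ij}a_i$. By Lemma 2, $\tilde W\mathbf z=0$ if and only if $\tilde X_T\mathbf z=0$. Since $L\ge129n^5q^4$, Lemma 1 applies. ∎

### A.4 Proofs of Lemma 3 and Theorem 5

Let $2\le m\le n$, and fix a prime $p\in[d^{m/32},2d^{m/32}]$. Call a pair of nonzero vectors $\nu,\xi\in\mathbb F_p^m$ *exceptional* if $\xi\nu^\top+\nu\xi^\top$ is congruent to a symmetric integer matrix $M$ with all $|M_{il}|\le\eta p$.

**Lemma 11.** There are at most $p^{m-1}$ exceptional pairs.

*Proof.* For a rational subspace $U\subseteq\mathbb R^m$ of dimension $r$, let $H(U)$ be the covolume of $U\cap\mathbb Z^m$. We use three standard facts.

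- $H(U)=H(U^\perp)$.
- By Minkowski's second theorem, $U$ is spanned by $r$ integer vectors whose lengths have product at most $r^{r/2}H(U)$.
- For a lattice of rank $r$, the covering radius times the length of a shortest nonzero dual vector is at most $r/2$ [24].

Put $Z=d^{1/7}$, so that $4m^2Z^2\eta<1$.

*Step 1: a subspace attached to $\nu$.* The lattice $\Lambda=\{\mathbf z\in\mathbb Z^m:\langle\nu,\mathbf z\rangle\equiv0\bmod p\}$ has index $p$ in $\mathbb Z^m$. Starting from the empty list, choose $\mathbf z_1,\mathbf z_2,\ldots\in\Lambda$ as follows. Project $\Lambda$ onto the orthogonal complement of the vectors already chosen. If the projection has a nonzero vector of length at most $Z$, append a preimage of a shortest one. Otherwise stop.

A shortest vector is primitive, so the chosen vectors always form a basis of the points of $\Lambda$ in their span. Their Gram–Schmidt lengths are at most $Z$. By successive rounding, every point of the span is within $\sqrt mZ/2$ of one of their integer combinations. We can therefore choose the preimages with $\|\mathbf z_j\|\le\sqrt mZ$.

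Let $V$ be the final span. Put $U=V^\perp$, $r=\dim U$ and $H=H(U)$, and let $\pi$ be the projection onto $U$. Every nonzero vector of $\pi\Lambda$ is longer than $Z$.

*Step 2: counting $\nu$.* Suppose that $(\nu,\xi)$ is exceptional. For $\mathbf z,\mathbf z'\in\Lambda$ we have $\mathbf z^\top M\mathbf z'\equiv0\pmod p$. Also $\|M\|\le m\eta p$. Hence
$$\mathbf z^\top M\mathbf z'=0\quad\text{for all }\mathbf z,\mathbf z'\in\Lambda\text{ of length at most }2\sqrt mZ.\tag{7}$$
Since $p$ is odd and $\nu,\xi\ne0$, we have $M\ne0$. So the vectors in (7) do not span $\mathbb R^m$. In particular $r\ge1$.

It also follows that $V\cap\mathbb Z^m\subseteq\Lambda$. Otherwise $\mathbb Z^m=\Lambda+(V\cap\mathbb Z^m)$, because the index is prime. Each $\mathbf e_i+V$ would then contain a point of $\Lambda$, and by rounding, one of length at most $1+\sqrt mZ/2$. Together with the $\mathbf z_j$, these points would span $\mathbb R^m$.

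Thus the $\mathbf z_j$ form a basis of the primitive lattice $V\cap\mathbb Z^m$, and they remain independent modulo $p$. Since $\nu$ annihilates this lattice modulo $p$, at most $p^r$ vectors $\nu$ occurring in exceptional pairs correspond to a given $U$.

*Step 3: counting $\xi$.* Fix such a $\nu$. The lattice $\pi\Lambda$ has covolume $p/H$. Its dual $\Gamma\subset U$ has covolume $H/p$ and covering radius at most $r/(2Z)$.

Consider the points of $\Gamma$ of length at most $1/Z$. Their Voronoi cells lie in the ball of radius $(1+r/2)/Z\le m/Z$, so their number is at most
$$B=(2m/Z)^r\,p/H.$$
The origin is one of them, so $B\ge1$ and $H\le p$.

Each $M\mathbf z_j/p$ is such a point. Indeed, it lies in $U$ by (7), its inner products with $\Lambda$ are integers, and its length is at most $m^{3/2}\eta Z\le1/Z$. Moreover $M\mathbf z_j\equiv\langle\xi,\mathbf z_j\rangle\nu\pmod p$, so this point determines $\langle\xi,\mathbf z_j\rangle$. These are $m-r$ independent linear forms in $\xi$. Hence there are at most $B^{m-r}p^r\le B^mp^r$ choices of $\xi$.

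*Step 4: summing over $U$.* Each $U$ with $H(U)\le p$ is spanned by $r$ integer vectors whose $\ell_\infty$ norms have product at most $m^{r/2}H(U)$. Each of these norms is therefore at most $A=m^{m/2}p$. At most $2m(3h)^{m-1}$ integer vectors have $\ell_\infty$ norm $h$. So
$$\sum_{\substack{\dim U=r\\H(U)\le p}}H(U)^{-m}\le\Big(m^{m/2}\sum_{0<\|\mathbf z\|_\infty\le A}\|\mathbf z\|_\infty^{-m}\Big)^r\le\big(m^{m/2}\,m3^mA\big)^r\le\big((6m)^mp\big)^r.$$
By Steps 2 and 3, the number of exceptional pairs is at most
$$\sum_{r=1}^m\ \sum_{\substack{\dim U=r\\H(U)\le p}}p^{2r+m}(2m/Z)^{rm}H(U)^{-m}\le p^m\sum_{r\ge1}\rho^r,\qquad\rho=p^3(12m^2/Z)^m.$$
Finally $p\rho\le16(12m^2d^{-1/56})^m\le1/2$, so the geometric sum is at most $1/p$. ∎

*Proof of Lemma 3.* We may take $\mathbf a$ primitive, so it is nonzero modulo $p$. On the event in question, take a primitive integer vector proportional to $G_T^{-1}\mathbf t$. Its $p-1$ nonzero multiples $\nu$ modulo $p$ satisfy $\langle\mathbf a,\nu\rangle=0$ and $G_T\nu\in\mathbb F_p\mathbf t$. By orthogonality of characters, with complements taken in $\mathbb F_p^m$,
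$$(p-1)\Pr[\text{event}]\le p^{-(m-1)}\sum_{\nu\in\mathbf a^\perp\setminus\{0\}}\ \sum_{\xi\in\mathbf t^\perp}\mathbb E\,e_p(\xi^\top G_T\nu).$$

The terms with $\xi=0$ contribute at most $1$. So do the exceptional pairs, by Lemma 11. For any other pair, apply Lemma 9 to $f(\mathbf c)=\langle\xi,\mathbf c\rangle\langle\nu,\mathbf c\rangle$. The constant last column of $\tilde X_T$ only changes the phase. These pairs contribute at most $p^{2m}\exp(-d^{1/4})\le1$ in total. The probability is thus at most $3/(p-1)\le6d^{-m/32}$. ∎

*Proof of Theorem 5.* Apply Lemma 3 to all $T$, all $\mathbf t$, and all nonzero $\mathbf a$ with $\|\mathbf a\|_\infty\le d^{1/50}$. The event in that lemma is impossible when $|T|=1$. The total failure probability is at most
$$\sum_{m\ge2}6\big(6n\,d^{1/50-1/32}\big)^m=o(1).$$
Assume that no failure occurs and that the conclusion of Lemma 1 holds.

Let $\mathbf u$ be any vector in the row span of $\tilde X_T$ with $\tilde X_T\mathbf u=\mathbf t\in\{\pm1\}^T$. For an integer $\mathbf z$ with $\|\mathbf z\|_1\le L$, put $\mathbf a=\tilde X_T\mathbf z$, so that $\|\mathbf a\|_\infty\le qL\le d^{1/50}$. Then $\langle\mathbf u,\mathbf z\rangle=\mathbf a^\top G_T^{-1}\mathbf t$ is an integer multiple of $1/\det G_T$. Hadamard's inequality gives $\det G_T\le d^{2n}$. Hence
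$$\langle\mathbf u,\mathbf z\rangle=0\ \text{ if }\tilde X_T\mathbf z=0,\qquad|\langle\mathbf u,\mathbf z\rangle|\ge d^{-2n}\ \text{ otherwise}.\tag{8}$$
Since $L\ge129n^5q^4$, Lemma 1 shows that $\mathrm{Rec}_{L,0}(\mathbf u)$ recovers $T$.

The vector in part 2 has this form, with $T$ its set of tight constraints and $\mathbf t=(y_i)_{i\in T}$. So does $\mathbf u_c$, with $T=T_c$ and $\mathbf t=\mathbf 1$. Part 1 then follows from Lemma 6, whose proof below does not use this theorem. ∎

## B Proofs for Subsection 3.2

### B.1 Proofs of Lemma 6 and Theorem 7

*Proof of Lemma 6.* Put $\varepsilon_j=(\|\mathbf r_j\|^2+|r'_j|^2)^{1/2}$ and $S_j=\sum_i\lambda_i\sigma_{ij}$. Call neuron $j$ *large* if $|v_j|S_j>d\varepsilon_j$, and *small* otherwise.

For a small neuron, the first equation in (1) gives $\|\tilde{\mathbf w}_j\|\le2d^2\varepsilon_j$. The second gives $v_j^2\le2d^4\varepsilon_j^2+|v_j|\varepsilon_j$, so $|v_j|\le2d^2\varepsilon_j$. Therefore
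$$\sum_{j\text{ small}}|v_j|\,\|\tilde{\mathbf w}_j\|\le4d^4\varepsilon^2\le\varepsilon.\tag{9}$$

By integrality, $y_iy_l\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_l\rangle\ge1$. A large neuron with $\operatorname{sign}(v_j)=c$ thus satisfies
$$cy_i\langle\tilde{\mathbf w}_j,\tilde{\mathbf x}_i\rangle\ge|v_j|S_j-d\varepsilon_j>0\quad\text{for all }i.$$
It is strictly active on class $c$ and strictly inactive on the other class. With $\mathbf g=\sum_{y_i=c}\lambda_i\tilde{\mathbf x}_i$, equation (1) becomes
$$\tilde{\mathbf w}_j=|v_j|\mathbf g+\mathbf r_j,\qquad|v_j|=|v_j|\|\mathbf g\|^2+\langle\mathbf r_j,\mathbf g\rangle+cr'_j.$$
Rearranging the second identity and dividing by $1+\|\mathbf g\|$ gives $|v_j|\,\big|1-\|\mathbf g\|\big|\le\varepsilon_j$.

Let $V$ be the sum of $v_j^2$ over the large neurons of sign $c$. Put $\mathbf h=V\mathbf g$ and $\zeta=(\sqrt V+1)\varepsilon$. By Cauchy–Schwarz and (9),
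$$\sqrt V\,\big|1-\|\mathbf g\|\big|\le\varepsilon,\qquad\|\hat{\mathbf u}_c-\mathbf h\|\le\zeta,\qquad|y_i\Phi(\theta;\mathbf x_i)-\langle\mathbf h,\tilde{\mathbf x}_i\rangle|\le d\zeta\quad(y_i=c).\tag{10}$$

We now bound $\mathbf g$ and $V$. If $\sqrt V\le\varepsilon$, then $\|\mathbf h\|\le V+\sqrt V\varepsilon\le2\varepsilon^2$. This would give $y_i\Phi(\theta;\mathbf x_i)\le4d\varepsilon<1$ on class $c$, contradicting (2). So $\sqrt V>\varepsilon$ and $\|\mathbf g\|\le2$. The last coordinate of $\mathbf g$ shows that $\sum_{y_i=c}\lambda_i\le2$. By (2) and (10),
$$V\|\mathbf g\|^2=\sum_{y_i=c}\lambda_i\langle\mathbf h,\tilde{\mathbf x}_i\rangle\le2(1+d\zeta)+n\varepsilon\le3+\sqrt V/2.$$
If $V\ge1$, then $\|\mathbf g\|\ge3/4$, and this inequality forces $V\le9$. So in all cases $V\le9$ and $\zeta\le4\varepsilon$.

Using (2), (3), (10) and $\langle\mathbf u_c,\tilde{\mathbf x}_i\rangle\ge1$, we obtain
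$$\begin{aligned}\|\mathbf h-\mathbf u_c\|^2&=V\sum_{y_i=c}\lambda_i\langle\mathbf h-\mathbf u_c,\tilde{\mathbf x}_i\rangle+\sum_{i\in T_c}\alpha_i\big(1-\langle\mathbf h,\tilde{\mathbf x}_i\rangle\big)\\&\le9(n\varepsilon+2d\zeta)+d\zeta\le85d\varepsilon.\end{aligned}$$
Hence $\|\hat{\mathbf u}_c-\mathbf u_c\|\le\sqrt{85d\varepsilon}+4\varepsilon\le12\sqrt{d\varepsilon}$.

If $\varepsilon=0$, the small neurons vanish, and each large neuron of sign $c$ has $\tilde{\mathbf w}_j=|v_j|\mathbf u_c/V$. ∎

*Proof of Theorem 7.* Work on the event in the proof of Theorem 5. We have $\tau\le d^{-3n}\le d^{-6}$. By Lemma 6 and (3), $1/(2d)\le\|\hat{\mathbf u}_c\|\le2$. For $\|\mathbf z\|_1\le L$,
$$|\langle\hat{\mathbf u}_c-\mathbf u_c,\mathbf z\rangle|\le12\sqrt d\,\tau^2L\le\tau/(2d).$$
Now apply (8) to $\mathbf u_c$. If $\tilde X_{T_c}\mathbf z=0$, then $|\langle\hat{\mathbf u}_c,\mathbf z\rangle|\le\tau\|\hat{\mathbf u}_c\|$. Otherwise
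$$|\langle\hat{\mathbf u}_c,\mathbf z\rangle|\ge d^{-2n}-\tau>2\tau\ge\tau\|\hat{\mathbf u}_c\|.$$
So $\mathcal R$ is the set required by Lemma 1. ∎

### B.2 Proof of Theorem 8

*Part 1.* Each entry of $y_i\mathbf x_i$ has mean $\mu=q(q+1)/(6q+2)\ge q/6$. Its variance satisfies $\varsigma^2\ge(3q+1)^{-1}\sum_{h=-q}^qh^2\ge2q^2/9$. By Hoeffding's inequality, w.h.p.
$$\big|y_iy_l\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_l\rangle-d(\mu^2+\varsigma^2\mathbb 1[i=l])\big|\le2q^2d^{2/3}\quad\text{for all }i,l.$$
This gives orthogonal separability.

Let $I$ be a class, of size $m$. Then $G_I=d(\varsigma^2\mathrm{Id}+\mu^2\mathbf 1\mathbf 1^\top)+E$ with $\|E\|\le2nq^2d^{2/3}$. Hence
$$G_I^{-1}\mathbf 1=\frac{\mathbf 1-G_I^{-1}E\mathbf 1}{d(\varsigma^2+m\mu^2)},\qquad\|G_I^{-1}E\mathbf 1\|=O(n^{3/2}d^{-1/3})<1.$$
All entries of $G_I^{-1}\mathbf 1$ are positive. So $\tilde X_I^\top G_I^{-1}\mathbf 1$ satisfies the optimality conditions for $\mathbf u_c$, with every constraint tight.

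*Part 2: the training rule.* If the conclusion of part 1 fails, return $0$. Otherwise define $\theta^*$ by two neurons, indexed by $c\in\{\pm1\}$:
$$\tilde{\mathbf w}_c=\mathbf u_c/\sqrt{\|\mathbf u_c\|},\qquad v_c=c\sqrt{\|\mathbf u_c\|}.$$
All other neurons are zero. By (3), neuron $c$ has pre-activation at least $1$ on class $c$ and at most $-d^{-2}$ on the other class. Substituting into (1) and (2) shows that $\theta^*$ is a KKT point with $\lambda_i=\alpha_i/\|\mathbf u_{y_i}\|$. Also $\|\theta^*\|\le\sqrt2$ and $\sum_i\lambda_i\le2$.

Put $\gamma=\varepsilon d^{-4}$. The rule returns the vector $\theta$ obtained by rounding each entry of $(1+\gamma)\theta^*$ to the nearest multiple of $\gamma d^{-3}$. The rounding error has norm at most $\gamma d^{-2}$. So $\|\theta-\theta^*\|\le2\gamma$, and no activation changes.

For this activation pattern, $\nabla_\theta\Phi(\theta;\mathbf x_i)$ is linear in $\theta$, with operator norm at most $d$. Keeping the same multipliers, the residual in (1) is at most $2\gamma(1+2d)\le\varepsilon$. Each $y_i\Phi(\theta;\mathbf x_i)$ is within $2\gamma/d$ of $(1+\gamma)^2$, so it lies in $[1,1+3\gamma]$. Thus (2) holds too, and $\theta$ is $\varepsilon$-accurate.

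*Part 2: the guarantee.* We use a standard description-length argument. The rule has at most $(5d^7/\varepsilon)^{2d+4}\le(d/\varepsilon)^{16d}$ possible outputs. After conditioning on the attacker's randomness, there are at most that many possible lists. Fix one of them.

Each entry of $X$ takes any given value with probability at most $1/(q+1)$, and the rows are independent. So the probability that at least $h$ training points are on the list is at most
$$\big(ne^{d/400}(q+1)^{-d}\big)^h\le(q+1)^{-dh/2}.$$

An open interval of length $q$ contains at most $q$ integers, so each entry falls in it with probability at most $2/3$. If $\mathbf x_i$ is within $q\sqrt d/4$ of a fixed vector, then at most $d/4$ of their coordinates differ by $q/2$ or more. By Hoeffding's inequality, this has probability at most $e^{-d/72}$. So the probability that at least $h$ training points are within $q\sqrt d/4$ of the list is at most
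$$\big(ne^{d/400}e^{-d/72}\big)^h\le e^{-dh/100}.$$

Take $h=\lceil34\log(d/\varepsilon)/\log(q+1)\rceil$ in the first bound and $h=\lceil1700\log(d/\varepsilon)\rceil$ in the second. Both are then at most $(d/\varepsilon)^{-17d}$. A union bound over the lists completes the proof. ∎
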